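# Converse Approximate Simulation for Template Models: Height Variation as Step Timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate simulation has been used to show that a legged robot can follow the Linear Inverted Pendulum (LIP). We ask whether the LIP can follow the robot. We consider any robot that moves on flat ground without falling, with unilateral contacts and no pushes or ideal impacts, and whose center of mass (CoM) stays in a height band of width $\Delta$. The answer is governed by the free-fall time $\sqrt{2\Delta/g}$, assumed to be at most half of each contact phase. If the LIP may use each foothold this much earlier and later than the robot, it reproduces every motion of bounded reach and speed. The error bound is explicit, is linear in $\Delta$ and in the centroidal angular momentum, and needs no bound on forces or torques. For a point mass in a narrow band the reverse also holds, so height variation and step retiming generate the same horizontal paths up to $O(\Delta)$. Without retiming the error can be of order $\sqrt\Delta$, and we find its leading constant for straight point-foot walking. For feet of positive area we also construct an approximate simulation relation. For a standing point mass, the best precision of such a relation has order $\sqrt\Delta$, and one free-fall time of preview reduces the error to $O(\Delta)$.

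## I. Introduction

Many walking controllers plan with a template such as the LIP [1] and leave the rest to a whole-body controller [2]. This raises two questions. Can the robot execute what the template plans? And can the template plan what the robot could execute?

Kurtz, Wensing and Lin [3], building on [4], address the first question. Using energy shaping, they show that the whole-body model approximately simulates the LIP. In their high-CoM experiments, the robot repeatedly dips below the height of its template. Such motions lie outside the template, which suggests the second question: *does the LIP approximately simulate a robot that is free to dip, and with what precision?* This precision measures what is lost by planning with the LIP.

Height variation has been studied from several directions. Its effect on capturability is analyzed in [5]–[7], with explicit height limits in [6]. Linear constraints that guarantee the feasibility of variable-height plans are given in [8]. Vertical CoM velocity at foot exchange is used to regulate momentum in [9], [10], and step timing is used for stabilization in [11]. Closest to our question, Gong and Grizzle [12] derive the prediction error of pendulum models over one step at constant height. Lyu and Liu [13] bound the deviation of optimal contact forces from a pendular pattern when vertical acceleration and the rate of angular momentum are penalized.

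These results concern capture states, particular motions, or a single step. To our knowledge, none bounds the distance from every feasible motion to a feasible template motion over an unlimited horizon. There are two obstacles. A narrow height band does not limit vertical acceleration: the robot can alternate between flight and very hard pushes. Also, the LIP is unstable, so a small model error can grow without bound when its center of pressure (CoP) is saturated.

In this letter we overcome both obstacles for a given footstep plan on flat ground, under the assumptions of Section III-A.

1. Suppose the LIP may relax each contact switch by $\sqrt{2\Delta/g}$. Then it reproduces every admissible whole-body motion with horizontal error at most
$$2\Delta\left(\frac{R}{h}+\frac{v_{\max}}{\sqrt{gh}}\right)+\frac{\Lambda_{\max}}{m\sqrt{gh}}$$
(Theorem 1). Here $h$ is the top of the band and $m$ is the mass. The constants $R$, $v_{\max}$ and $\Lambda_{\max}$ bound the horizontal reach, speed and centroidal angular momentum.
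2. A point mass with enough reach and speed can realize such retiming by dipping, if $\Delta\le h/18$ (Theorem 2). Its paths therefore lie within Hausdorff distance $O(\Delta)$ of a convex set of LIP paths. In general, no fixed fraction of the free-fall time suffices (Corollary 1).
3. With feet of positive area, the LIP can follow the robot online. For a standing point mass, the same free-fall time is the preview needed for precision $O(\Delta)$ (Theorem 3).

Section II recalls approximate simulation. Section III states and proves the results, Section IV evaluates the bounds for a humanoid-sized robot, and Section V concludes.

## II. Background

Consider systems $\Sigma$ and $\Sigma'$ whose outputs lie in the same space. We include time in both states.

**Definition 1 (Approximate Simulation [14]).** A relation $\mathcal R$ between the states of $\Sigma'$ and $\Sigma$ is an *approximate simulation relation of precision $\epsilon$* if, for every related pair,

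1. the two outputs differ by at most $\epsilon$, and
2. each trajectory of $\Sigma$ from its state is matched by a trajectory of $\Sigma'$ from its state, with the pair remaining in $\mathcal R$.

We say that $\Sigma'$ approximately simulates $\Sigma$ if every state on a trajectory of $\Sigma$ is related to some state of $\Sigma'$. In [3], $\Sigma'$ is the robot. Here it is the template.

A weaker requirement is that every trajectory of $\Sigma$ be $\epsilon$-close in output to some trajectory of $\Sigma'$. This is approximate language inclusion [15], and it allows $\Sigma'$ to know the whole future. The following notion lies between the two.

**Definition 2.** An *interface with preview $\theta$ and precision $\epsilon$* assigns to each trajectory of $\Sigma$ a trajectory of $\Sigma'$ that is $\epsilon$-close in output. The assigned trajectory up to time $t$ may depend on the given one only up to time $t+\theta$.

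An interface with zero preview yields an approximate simulation relation, namely the set of all pairs of states that it produces. Indeed, in the models below, any past and future that meet at the same state form a trajectory. Given a related pair and a future, join that future to the past that produced the pair and apply the interface.

## III. Main Results

### A. Model Hierarchy

The whole-body model $\Sigma_1$ is any rigid-body robot subject only to gravity and unilateral contact with a horizontal plane. Forces are locally integrable and may be arbitrarily large. Flight is allowed.

Let $x\in\mathbb R^2$ and $z$ be the horizontal position and height of the CoM. Let $p$ be the CoP, $f_z\ge0$ the total normal force, and $\Lambda$ the angular momentum about the CoM. The Newton–Euler equations give
$$m(\ddot z+g)=f_z,\qquad mz\ddot x+(\dot\Lambda_y,-\dot\Lambda_x)=f_z(x-p).$$
We require $h-\Delta\le z<h$, where $0<\Delta<h$. From now on, time is measured in units of $\sqrt{h/g}$, and
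$$\phi=1-\frac zh,\quad \mu=\frac{f_z}{mg},\quad \ell=\frac{(\Lambda_y,-\Lambda_x)}{m\sqrt{gh}},\quad \delta=\frac\Delta h,\quad \tau=\sqrt{2\delta}.$$
Thus $\tau$ is the time needed to fall through the band. The dynamics become
$$\mu=1-\ddot\phi\ge0,\qquad (1-\phi)\ddot x+\dot\ell=\mu(x-p).\tag{1}$$
As in [9], [12], we use the angular momentum about a point of the ground. The second equation in (1) is equivalent to
$$\dot M=x-\mu p,\qquad M:=(1-\phi)\dot x+\dot\phi x+\ell.\tag{2}$$

A *footstep plan* consists of switching times $t_k$ and nonempty compact convex support sets $P_k\subset\mathbb R^2$, for $k\in\mathbb Z$. We assume that

- $t_{k+1}-t_k\ge T$, where $T\ge2\tau$;
- each $P_k$ has diameter at most $D$;
- consecutive sets are at Hausdorff distance at most $L$.

Write $P(t)=P_k$ on $[t_k,t_{k+1})$. For a *slack* $\lambda\in[0,\tau]$, let $P^\lambda(t)=\operatorname{conv}(P_{k-1}\cup P_k)$ when $|t-t_k|<\lambda$, and let $P^\lambda(t)=P(t)$ otherwise.

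A motion is *admissible* if it is defined on all of $\mathbb R$ and satisfies
$$p\in P(t),\quad 0<\phi\le\delta,\quad |\dot x|\le V,\quad |\ell|\le K,\quad \max_{q\in P^\tau(t)}|x(t)-q|\le R.$$
During flight, $p$ is any point of $P(t)$. The trajectories of $\Sigma_1$ are its admissible motions, and its output is $x$.

The intermediate model $\Sigma_2$ is a point mass on massless legs that do not slip. Its trajectories are all admissible solutions of (1) with $\ell=0$. We write $\mathcal M$ for the set of their paths $x(\cdot)$.

The template $\Sigma_3$ is the LIP of height $h$,
$$\ddot y=y-u,\qquad u(t)\in P^\lambda(t).\tag{3}$$
Let $\mathcal L_\lambda$ be the convex set of its solutions that stay within bounded distance of $P(t)$. We compare horizontal positions in the supremum norm $\|\cdot\|$. The heights always differ by at most $\Delta$.

Put $G(t)=\frac12e^{-|t|}$. Then $|\dot G|=G$ and $\int G=\int|t|G=1$. The equation $\ddot y=y$ has no nonzero solution of at most linear growth. So the elements of $\mathcal L_\lambda$ are exactly the convolutions $G*u$, as in [16].

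Call $J_k=(t_k-\tau,t_k+\tau)$ the $k$th *window*. If $f\ge0$ vanishes outside the windows and $\int_{J_k}f\le c$ for every $k$, then
$$\|G*f\|\le \tfrac c2\,e^\tau\coth(T/2).\tag{4}$$
To see this, note that $G(t-s)\le e^\tau G(t-t_k)$ for $s\in J_k$. If $\alpha,\beta$ are the distances from $t$ to the two adjacent switches, then $e^{-\alpha}+e^{-\beta}\le1+e^{-T}$. Summing two geometric series gives $\sum_kG(t-t_k)\le\frac12\coth(T/2)$.

We abbreviate $\Gamma=\frac L2\coth(T/2)$.

### B. Force Transport for Template Tracking

We first show that the template can reproduce every admissible motion.

**Theorem 1.** *Let $0\le\lambda\le\tau$. For every admissible motion there is $y\in\mathcal L_\lambda$ with*
$$\|x-y\|\le 2\delta(R+V)+K+e^\tau\,\Gamma\,(\tau-\lambda).\tag{5}$$

The robot loads the ground at the irregular rate $\mu$, while the LIP does so at rate one. We will spread each piece of the robot's vertical impulse over time so that the total rate becomes one. Each piece keeps its point of application and its mean time. Keeping the mean time is what reduces the error from order $\tau$ to order $\tau^2$.

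The proof uses three lemmas. Let $a=\sqrt{2\phi}\in(0,\tau]$ be the time needed to fall from height $h$ to the current height.

**Lemma 1.** *Every admissible motion satisfies $|\dot\phi|<a$, or equivalently $|\dot a|<1$.*

*Proof.* Since $\ddot\phi\le1$, we have $0<\phi(t+s)\le\phi(t)+s\dot\phi(t)+s^2/2$ for all $s$. Take $s=-\dot\phi(t)$. ∎

**Lemma 2.** *For an admissible motion, put*
$$a_k=a(t_k),\qquad I_k=(t_k-a_k,t_k+a_k),\qquad \rho_k=\tfrac12\big(1+\dot a(t_k)\big)\in(0,1).$$
*There are functions $u,W$ such that*
$$\ddot W=u-\mu p,\qquad W(t)\in\phi(t)P^\tau(t).\tag{6}$$
*Moreover, $u(t)\in(1-\rho_k)P_{k-1}+\rho_kP_k$ on $I_k$, and $u(t)\in P(t)$ outside these intervals.*

*Proof.* The intervals $I_k\subset J_k$ are disjoint. Let $\nu_k$ equal $\rho_k$ on $I_k$, equal $1$ between $I_k$ and $I_{k+1}$, equal $1-\rho_{k+1}$ on $I_{k+1}$, and vanish elsewhere. Let $\mu_k=\mu\mathbf 1_{[t_k,t_{k+1})}$. Then $\sum_k\nu_k=1$ and $\sum_k\mu_k=\mu$.

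We split $\phi=\sum_k\phi_k$ in the same way. Between $I_k$ and $I_{k+1}$, set $\phi_k=\phi$. On $I_k$, impose $\phi_{k-1}+\phi_k=\phi$ together with
$$\phi_k(t)=\tfrac{\rho_k}{2}(t-t_k+a_k)^2\quad(t\le t_k),\qquad \phi_{k-1}(t)=\tfrac{1-\rho_k}{2}(t_k+a_k-t)^2\quad(t\ge t_k).$$
All other values are zero.

Lemma 1 gives $\phi(t)\ge\frac12(a_k-|t-t_k|)^2$ on $I_k$, so every $\phi_k$ is nonnegative. Since $\dot\phi(t_k)=(2\rho_k-1)a_k$, the function $\phi_k$ has value $\rho_ka_k^2/2$ and slope $\rho_ka_k$ on both sides of $t_k$. Hence every $\phi_k$ is $C^1$ with compact support. Differentiating piece by piece gives
$$\ddot\phi_k=\nu_k-\mu_k.$$
It follows that $\mu_k$ and $\nu_k$ have the same integral $Z_k>0$. Also, $\int f\,(\nu_k-\mu_k)=\int\ddot f\,\phi_k\ge0$ for smooth convex $f$. By approximation, $\int f\,(\nu_k-\mu_k)\ge0$ for all convex $f$.

We now use Strassen's theorem [17]: if compactly supported probability laws $\alpha,\beta$ on $\mathbb R$ satisfy $\int f\,d\alpha\le\int f\,d\beta$ for all convex $f$, then there are random variables $A\sim\alpha$ and $S\sim\beta$ with $\mathbb E[S\mid A]=A$. Apply it to the densities $\mu_k/Z_k$ and $\nu_k/Z_k$, and define
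$$u_k(s)=\mathbb E[p(A)\mid S=s]\in P_k,\qquad W_k(t)=\int(t-s)_+\,(\nu_ku_k-\mu_kp)(s)\,ds.$$
By Jensen's inequality, $\psi_t=\mathbb E[(t-S)_+\mid A]-(t-A)_+$ is nonnegative. Furthermore,
$$W_k(t)=Z_k\,\mathbb E[\psi_t\,p(A)],\qquad \phi_k(t)=Z_k\,\mathbb E[\psi_t].$$
Thus $W_k(t)\in\phi_k(t)P_k$. The locally finite sums $u=\sum_k\nu_ku_k$ and $W=\sum_kW_k$ have the stated properties. ∎

**Lemma 3.** *Suppose that (6) holds along an admissible motion. Put $w=\phi x-W$, $b=2\phi\dot x-\ell$ and $X=x+w$. Then*
$$\ddot X=X-u-w+\dot b,\qquad \|w\|\le\delta R,\qquad \|b\|\le2\delta V+K.\tag{7}$$

*Proof.* We have $\dot X=M+b-\dot W$. By (2) and (6), $\ddot X=x-u+\dot b$. The bounds follow from admissibility, since $w(t)=\phi(t)(x(t)-q)$ for some $q\in P^\tau(t)$. ∎

*Proof of Theorem 1.* Take $u,W$ from Lemma 2. Since $X$ has at most linear growth, (7) gives $X=G*(u+w)-\dot G*b$. Therefore
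$$x-G*u=G*w-w-\dot G*b,$$
and this has norm at most $2\delta(R+V)+K$.

At times $t\in I_k$ with $|t-t_k|\ge\lambda$, replace $u(t)$ by the nearest point of $P(t)$. The new input $\tilde u$ lies in $P^\lambda(t)$, so $y=G*\tilde u\in\mathcal L_\lambda$. The change is at most $\rho_kL$ before $t_k$ and at most $(1-\rho_k)L$ after it, each over a time of at most $\tau-\lambda$. Thus $\int_{J_k}|\tilde u-u|\le L(\tau-\lambda)$, and (4) gives the last term of (5). ∎

**Remark 1.** The theorem gives a convex test of infeasibility. Suppose that a task confines $x(t)$ to convex sets, and enlarge those sets by $2\delta(R+V)+K$. If no $y\in\mathcal L_\tau$ meets the enlarged constraints, then no admissible motion performs the task. This holds whatever the robot's morphology, actuators or controller.

### C. Realizing Retimed Template Motions

The slack in Theorem 1 corresponds to something that a robot can do. A point mass can imitate a retimed template while keeping the original contact times.

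**Theorem 2.** *Let $0\le\lambda<\tau\le1/3$ and $R_0=D+2L+L/T$. Assume that $R\ge3R_0$ and $V\ge4R_0$. For every $y\in\mathcal L_\lambda$ there is $x\in\mathcal M$ with*
$$\|x-y\|\le17\,\delta R_0\coth(T/2).$$
*The normal force of this motion is at most $(\tau+\lambda)/(\tau-\lambda)$ body weights.*

The construction uses a *dip of speed $\lambda$*, in which $\dot\phi$ is continuous and has three linear pieces:

- it rises from $0$ to $\lambda$ with slope one (free fall);
- it decreases to $-\lambda$ over a time $\tau-\lambda$ (the push);
- it returns to $0$ with slope one (flight).

During the push, $\mu=(\tau+\lambda)/(\tau-\lambda)$. The dip ends at its starting height and has depth $\lambda^2/2+\lambda(\tau-\lambda)/4<\delta$. So it fits in the band if it starts from a small enough $\phi_0>0$.

*Proof.* Points of $P^\tau(t)$ and $P^\tau(s)$ are at most $D+L(2+|t-s|/T)$ apart. Writing $y=G*u$ and using $\int\dot G=0$, we obtain
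$$|y(t)-q|\le R_0\quad\text{for }q\in P^\tau(t),\qquad |\dot y|\le R_0.$$

We first choose the height and the CoP. By convexity,
$$\int_{J_k}u=(\tau-\sigma_k)p_k^-+(\tau+\sigma_k)p_k^+$$
for some $|\sigma_k|\le\lambda$, $p_k^-\in P_{k-1}$ and $p_k^+\in P_k$. Place a dip so that $t_k$ lies in its push and $\dot\phi(t_k)=\sigma_k$. This dip is contained in the closure of $J_k$. Set $\phi=\phi_0$ between dips. Set $p=p_k^-$ on the left half of $J_k$, $p=p_k^+$ on the right half, and $p=u$ outside the windows.

The integrals of $\mu$ over the two halves are $\tau-\sigma_k$ and $\tau+\sigma_k$. Hence $\int_{J_k}(u-\mu p)=0$, and there is a function $Q$ that vanishes outside the windows and satisfies $\dot Q=u-\mu p$.

For $t\in J_k$ and any point $\bar x$,
$$\dot\phi(t)\bar x-Q(t)=\int_{t_k-\tau}^t\big[(\bar x-u)-\mu(\bar x-p)\big].$$
The same integral over all of $J_k$ is zero, and $\int_{J_k}(1+\mu)=4\tau$. Estimating on whichever side of $t$ carries at most half of this weight gives
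$$|\dot\phi(t)\bar x-Q(t)|\le2\tau\max_{q\in P^\tau(t)}|\bar x-q|.\tag{8}$$
Outside the windows, the left side is zero.

We next solve for the horizontal motion. For bounded continuous $b$, put
$$n=-G*b,\qquad \xi=-\dot G*b,\qquad x=y+\xi.$$
Then $\dot n=\xi$ and $\dot x=\dot y+n+b$. The derivative of $\dot y+n+Q$ is $x-\mu p$. So (2) holds with $\ell=0$ as soon as $(1-\phi)\dot x+\dot\phi x=\dot y+n+Q$. This condition reads
$$b=\phi\dot x-(\dot\phi x-Q),\tag{9}$$
or equivalently
$$b=\frac{\phi(\dot y+n)-\dot\phi\,\xi-(\dot\phi y-Q)}{1-\phi}.$$
Since $\|n\|,\|\xi\|\le\|b\|$, the right side is a contraction in $b$ with constant $(\delta+\tau)/(1-\delta)\le7/17$. By (8), its fixed point satisfies
$$\|b\|\le\frac{\delta+2\tau}{1-2\delta-\tau}R_0\le1.3R_0.$$
The resulting motion has reach at most $2.3R_0$ and speed at most $3.6R_0$, so it is admissible.

Finally, (8) and (9) give $|b|\le3.6\,\delta R_0+4.6\,\tau R_0\sum_k\mathbf 1_{J_k}$. By (4),
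$$\|\xi\|\le3.6\,\delta R_0+4.6\,\tau^2e^\tau R_0\coth(T/2)\le17\,\delta R_0\coth(T/2).\qquad∎$$

Together, the two theorems identify the paths of the nonlinear point-mass model with a convex set, up to $O(\delta)$.

**Corollary 1.** *Let $\tau\le1/3$, $R\ge3R_0$ and $V\ge4R_0$. The Hausdorff distance between $\mathcal M$ and $\mathcal L_\tau$ is at most*
$$\delta\max\{2(R+V),\ 17R_0\coth(T/2)\}.$$
*For straight point-foot walking, with $t_k=kT$ and $P_k=\{(kL,0)\}$,*
$$\sup_{x\in\mathcal M}\ \inf_{y\in\mathcal L_\lambda}\|x-y\|=\Gamma(\tau-\lambda)+O(\delta)\tag{10}$$
*as $\delta\to0$ with $L,T,R,V$ fixed, uniformly in $\lambda\in[0,\tau]$.*

*Proof.* Projecting inputs onto $P^\lambda(t)$ and applying (4) shows that $\bigcup_{\lambda<\tau}\mathcal L_\lambda$ is dense in $\mathcal L_\tau$. Theorems 1 and 2 now give the first claim. Theorem 1 also gives the upper bound in (10).

For the lower bound, work in the first coordinate. Let $\bar p(t)=L\lfloor t/T\rfloor$ and $\bar y=G*\bar p$. Every input with slack $\lambda$ is at most $\bar p(\cdot+\lambda)$, so every $y\in\mathcal L_\lambda$ has $y(0)\le\bar y(\lambda)$. On $[0,\tau]$,
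$$\dot{\bar y}(t)=L\sum_kG(t-kT)\ge e^{-\tau}\Gamma.$$
Thus $\bar y(\cdot+\tau)\in\mathcal L_\tau$ is at distance at least $e^{-\tau}\Gamma(\tau-\lambda)$ from $\mathcal L_\lambda$. By the first claim, it is within $O(\delta)$ of $\mathcal M$. ∎

**Remark 2.** The gap of order $\sqrt\delta$ at zero slack does not depend on extreme forces. By Theorem 2, a normal force of two body weights already realizes the slack $\tau/3$.

### D. Online Interfaces and Approximate Simulation

The template motion in Theorem 1 depends on the robot's entire future. We now remove this dependence. In this subsection the LIP knows the footstep plan and has no slack, so its trajectories are $\mathcal L_0$.

**Theorem 3.** *Suppose that each $P_k$ contains a disc of radius $r>0$, and put $C=1+(R+V)/r$.*

*(a) The LIP approximately simulates the whole-body model with precision*
$$C\left(K+2\tau V+\frac{10\,\tau R}{1-e^{-T}}\right).$$

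*(b) Suppose that the robot is standing, so that all $P_k$ equal one set $P$ of diameter $D$. For each $\theta\in[0,\tau]$ there is an interface with preview $\theta$ and precision*
$$\tfrac12D(\tau-\theta)+C(K+\delta R+2\delta V).$$

*(c) For the standing point mass with $R\ge D$ and $V\ge D/2$, every interface with preview $\theta\in[0,\tau]$ has precision at least*
$$\tfrac38D(\tau-\theta)-O(\delta)\qquad(\delta\to0).$$
*The bound for $\theta=0$ also holds for every approximate simulation of this model by the LIP.*

For a standing point mass, Theorem 1 gives error $O(\delta)$, because $L=0$. Parts (b) and (c) show that the best simulation precision has order $\sqrt\delta$. The two notions of Section II therefore differ in order of magnitude.

We need one more lemma, which uses the area of the foot to absorb a small defect. Let $c(t)=c_k$ on $[t_k,t_{k+1})$, where $c_k$ is the center of the disc in $P_k$. Let $H(t)=e^{-t}\mathbf 1_{t\ge0}$.

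**Lemma 4.** *Along an admissible motion, suppose that $X=x+w$ satisfies $\ddot X=X-u+f+\dot b$ in distributions, with $u(t)\in P(t)$. Let $F>0$ bound both $\|w\|+\|b\|$ and $\|f\|+\|b\|$. Then*
$$y=(1-\eta)(X-H*b)+\eta\,G*c,\qquad \eta=\frac F{r+F},\tag{11}$$
*belongs to $\mathcal L_0$, and $\|x-y\|\le CF$.*

*Proof.* The function $\beta=H*b$ satisfies $\ddot\beta=\beta+\dot b-b$. So $X-\beta$ solves the LIP equation with input $u-f-b$, and it is within $F$ of $x$. The input of $y$ is therefore
$$(1-\eta)u+\eta\Big(c-\frac rF(f+b)\Big)\in P(t).$$
Also, $\|x-G*c\|\le\|x-G*x\|+\|G*(x-c)\|\le V+R$. Hence $\|x-y\|\le F+\eta(R+V)\le CF$. ∎

Note that (11) uses only the plan and the past of $X$ and $b$.

*Proof of Theorem 3.* (a) By Lemma 1, $B=\tau-\dot\phi$ lies in $(0,2\tau)$. On each phase, filter the robot's CoP by
$$B\dot u=\mu(p-u),\qquad u(t_k)=c_k.$$
Then $u(t)$ is a weighted average of points of $P_k$, so $u(t)\in P(t)$. Since $\dot B=\mu-1$, we have $\frac d{dt}(Bu)=\mu p-u$ within each phase. At $t_k$, the product $Bu$ jumps by a vector $j_k$ with $|j_k|\le4\tau R$. Put
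$$\zeta(t)=\sum_kj_kH(t-t_k),\qquad b=\phi\dot x-\ell+B(x-u)+\zeta.$$
Then $\|\zeta\|\le4\tau R/(1-e^{-T})$. The function $\dot x-b=M+Bu-\tau x-\zeta$ has no jumps, and by (2) its derivative is $x-u-\tau\dot x+\zeta$.

Since $\delta\le\tau$, Lemma 4 applies with $w=0$, $f=\zeta-\tau\dot x$ and $F=K+2\tau V+10\tau R/(1-e^{-T})$. The resulting interface has zero preview, so it yields the required relation.

(b) Now take $B=a-\dot\phi=a(1-\dot a)\in(0,2\tau)$, and define $v$ and $u$ by
$$B\dot v=\mu(p-v),\qquad u\big(t-a(t)\big)=v(t).\tag{12}$$
This filters the CoP and then advances it by the current free-fall time. We select the solution
$$v(t)=\int_{-\infty}^t\frac{\mu(s)}{B(s)}\exp\Big(-\int_s^t\frac\mu B\Big)\,p(s)\,ds.$$
Its weights integrate to one, because $\int_s^t\mu\ge t-s-2\tau$. Hence $v\in P$. By Lemma 1, $t\mapsto t-a(t)$ is an increasing diffeomorphism of $\mathbb R$. So $u$ is well defined, takes values in $P$, and needs preview at most $\tau$.

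Set
$$W(t)=\int_{t-a(t)}^t(t-s)\,u(s)\,ds\ \in\ \tfrac12a(t)^2P=\phi(t)P.$$
Then $\dot W=\int_{t-a}^tu-Bv$, while (12) gives $\frac d{dt}(Bv)=\mu p-(1-\dot a)v$. Therefore $\ddot W=u-\mu p$, and (6) holds.

Lemmas 3 and 4, with $f=-w$, give an interface with preview $\tau$ and precision $C(K+\delta R+2\delta V)$. Every standing LIP motion satisfies
$$|\dot y(t)|=\Big|\tfrac12\int_0^\infty e^{-s}\big(u(t+s)-u(t-s)\big)\,ds\Big|\le D/2,$$
where $u$ now denotes its input. Delaying $y$ by $\tau-\theta$ thus reduces the preview to $\theta$ and adds at most $D(\tau-\theta)/2$ to the error.

(c) We let the robot drop first and choose its direction at the bottom, much like a tennis player's split step. Choose coordinates so that $(\pm D/2,0)\in P$, and work on the first axis. Let $x=p=0$ for $t<0$. Perform one dip of speed $\lambda<\tau$ whose push starts at $t=0$, and take $p=-D/2$ from that moment. Then $Y=1+2x/D$ satisfies
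$$\ddot Y=\frac{\mu}{1-\phi}Y,\qquad Y(0)=1,\quad\dot Y(0)=0.$$

As $\lambda\to\tau$ and $\phi_0\to0$, the push produces $\dot Y=2\tau/(1-\delta)$, the flight lasts until $t=\tau$, and afterwards $\ddot Y=Y$. In this limit,
$$(Y,\dot Y)(\tau)=\Big(1+\frac{2\tau^2}{1-\delta},\ \frac{2\tau}{1-\delta}\Big)=(\cosh2\tau,\ \sinh2\tau)+O(\tau^3).$$
For each small $\tau$ we can therefore fix $\lambda$ and $\phi_0\le\tau^3$ so that $Y(t)=\cosh(t+\tau)+O(\tau^3)$ in $C^1[\tau,1]$.

Switch to $p=D/2$ at the time $t_*=\ln2-\tau+O(\tau^3)$ when $Y+\sqrt{1-\phi_0}\,\dot Y=2$. After this time, $x$ converges monotonically and exponentially to $D/2$. The motion stays in $P$ and has peak speed $3D/8+O(\tau^3)$, so it is admissible. Its mirror image is admissible too, and the two motions agree up to time zero.

The two LIP motions assigned to them must then agree up to time $-\theta$. Their difference $d$ along the first axis satisfies $\ddot d\le d+D$, so
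$$d(t_*)\le D\big(\cosh(t_*+\theta)-1\big).$$
At that time, the two robot motions are $D(Y(t_*)-1)$ apart. Since $\sinh(\ln 2)=3/4$, the precision $\epsilon$ satisfies
$$2\epsilon\ge D\big[\cosh(\ln2)-\cosh(\ln2-\tau+\theta)\big]-O(\tau^3)=\tfrac34D(\tau-\theta)-O(\delta).$$

For a simulation relation, take any LIP state related to the robot's state at time zero. Both futures must be matched from that state, so the same computation applies with $\theta=0$. ∎

## IV. Worked Example

We evaluate the bounds for $h=1$ m and point-foot steps of $0.4$ m every $0.8$ s. We allow a horizontal reach of $0.35$ m and a speed of $1$ m/s. In our units, $T\approx2.51$, $V\approx0.319$ m and $\Gamma\approx0.236$ m. The table lists values of formula (5) with $K=0$, rounded up. They are not simulation results.

| Band width $\Delta$ | Free-fall time | Error bound, $\lambda=\tau$ | Error bound, $\lambda=0$ |
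|---|---|---|---|
| 1 cm | 45 ms | 1.4 cm | 5.2 cm |
| 2 cm | 64 ms | 2.7 cm | 8.5 cm |
| 4 cm | 90 ms | 5.4 cm | 14.2 cm |

Centroidal angular momentum of up to $0.05\ \mathrm{m^2/s}$ per unit mass adds $1.6$ cm to each bound. The bounds hold for any number of steps and can be computed before a robot or controller is chosen.

## V. Conclusion

We showed that the LIP can follow every admissible whole-body motion on flat ground, with explicit precision. For a point mass, a narrow height band is worth one free-fall time, up to errors linear in its width. That time appears as timing slack in walking and as preview in standing.

Our realization results and lower bounds concern the point-mass model, so a particular robot may gain less. The constant in Theorem 3(a) is conservative, and the leading constant for standing is determined only to lie between $3/8$ and $1/2$. Closing this gap, and treating non-coplanar contacts and external pushes, remain open.

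## References

[1] S. Kajita, F. Kanehiro, K. Kaneko, K. Yokoi, and H. Hirukawa, "The 3D linear inverted pendulum mode: A simple modeling for a biped walking pattern generation," *IROS*, 2001.

[2] P. M. Wensing et al., "Optimization-based control for dynamic legged robots," arXiv:2211.11644.

[3] V. Kurtz, P. M. Wensing, and H. Lin, "Approximate simulation for template-based whole-body control," *IEEE Robot. Autom. Lett.*, 2021. arXiv:2006.09921.

[4] V. Kurtz, R. R. da Silva, P. M. Wensing, and H. Lin, "Formal connections between template and anchor models via approximate simulation," *Humanoids*, 2019. arXiv:1909.09693.

[5] T. Koolen, M. Posa, and R. Tedrake, "Balance control using center of mass height variation: Limitations imposed by unilateral contact," *Humanoids*, 2016.

[6] B. J. van Hofslot, R. Griffin, S. Bertrand, and J. Pratt, "Balancing using vertical center-of-mass motion: A 2-D analysis from model to robot," *IEEE Robot. Autom. Lett.*, 2019.

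[7] S. Caron, A. Escande, L. Lanari, and B. Mallein, "Capturability-based pattern generation for walking with variable height," arXiv:1801.07022.

[8] C. Brasseur, A. Sherikov, C. Collette, D. Dimitrov, and P.-B. Wieber, "A robust linear MPC approach to online generation of 3D biped walking motion," *Humanoids*, 2015.

[9] M. J. Powell and A. D. Ames, "Mechanics-based control of underactuated 3D robotic walking: Dynamic gait generation under torque constraints," *IROS*, 2016.

[10] M. Dai, X. Xiong, and A. Ames, "Bipedal walking on constrained footholds: Momentum regulation via vertical COM control," arXiv:2104.10367.

[11] M. Khadiv, A. Herzog, S. A. A. Moosavian, and L. Righetti, "Walking control based on step timing adaptation," arXiv:1704.01271.

[12] Y. Gong and J. Grizzle, "Zero dynamics, pendulum models, and angular momentum in feedback control of bipedal locomotion," *J. Dyn. Syst. Meas. Control*, 2022. arXiv:2105.08170.

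[13] L. Lyu and Z. Liu, "On the emergence of pendular structure in multi-contact locomotion," arXiv:2605.05707.

[14] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, 2009.

[15] A. Girard and G. J. Pappas, "Approximation metrics for discrete and continuous systems," *IEEE Trans. Autom. Control*, 2007.

[16] L. Lanari, S. Hutchinson, and L. Marchionni, "Boundedness issues in planning of locomotion trajectories for biped robots," *Humanoids*, 2014.

[17] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, pp. 423–439, 1965.
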